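# The Price of Crowdsourcing Personal Data: A Sharp Threshold for Peer Incentives with Hidden Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A personal record can be checked only against the records of similar people, and the requester does not know who is similar to whom. We ask how large the rewards must then be. Agents belong to hidden clusters and choose in advance which of $d$ attributes to measure, at unit cost each. Payments lie in $[0,B]$. Under regularity conditions that cover Gaussian models, we find, for large $d$, the least $B$ that makes full effort and honest reporting an equilibrium.

Suppose there are $K\approx e^{Rd}$ clusters of balanced sizes, and let $I$ be the mutual information per attribute between a record and its cluster. In an infinite crowd, $B=(1+o(1))d$ suffices if $R<I$, just as with direct verification. If $R>I$, every mechanism needs $B$ exponential in $d$. In a finite crowd, away from boundary rates, the optimal $d/B$ is asymptotically the probability that an agent and her peers have shared information above $R$. This is also the best probability of identifying one of her peers.

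These results allow the requester to know the prior. For independent attributes and an infinite crowd, a clipped form of the Personalized Peer Truth Serum reaches the threshold without that knowledge and is exactly truthful.

## 1 Introduction

Peer consistency schemes pay a worker by comparing her answer with other answers to the same question. Health records and readings from private homes do not fit this pattern, because each is seen by one person only. Goel and Faltings [2019] proposed a way around the difficulty. People fall into latent clusters, so a record with several attributes may reveal who its owner's peers are. Their Personalized Peer Truth Serum (PPTS) scores a report against its cluster. When the cluster is known, the expected score is a conditional mutual information (CMI), and they suggest estimating this quantity to decide whether the scheme is applicable.

This leaves open whether inferred peers can really replace known ones at an affordable reward. An agent who is free to invent her whole record also chooses whom she resembles. With many clusters, an invented record may resemble one of them as closely as a real record would. Even when invention fails, she may measure most attributes and impute the rest.

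We answer this question by finding the best that any mechanism can do. The *price* of a record is the smallest cap on payments under which agents measure everything and report it honestly. Our contributions, all for many attributes and under the regularity conditions of Section 3, are as follows:

- We determine the **price in an infinite crowd**, for arbitrary cluster sizes and a known prior. An agent can be held accountable when the total CMI of her record exceeds the surprisal of her cluster, and not when it falls below. For balanced clusters the price jumps from the bare cost of measurement to an exponential.
- We give a **closed-form mechanism that needs no prior** and attains the optimal price below the threshold. It applies to an infinite crowd with independent attributes and balanced clusters.
- We determine the **price in a finite crowd**, for balanced clusters and a known prior, away from boundary rates. It is the cost of measurement divided by the best probability of finding a peer. Thus no scheme can do asymptotically better than one that identifies peers.

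## 2 Related Work

Peer prediction [Miller *et al.*, 2005] and the Bayesian Truth Serum [Prelec, 2004] elicit answers to a common question. Multi-task mechanisms remove the need for a known prior [Dasgupta and Ghosh, 2013], [Shnayder *et al.*, 2016], and their task requirements now have sharp bounds [Kong, 2026]. Costly effort is studied in [Dasgupta and Ghosh, 2013] and [Kong, 2021]. In these works the requester knows who shares a task. PPTS, which builds on the logarithmic Peer Truth Serum [Radanovic and Faltings, 2015], drops that assumption. We know of no earlier bound on the rewards this requires.

The statistical side of our problem is related to database alignment [Cullina *et al.*, 2018], [Dai *et al.*, 2019]. The closest result is that of Wang and Hu [2026], who show that *shared information* governs almost exact recovery in multi-view matching. This quantity comes from secret key agreement [Csiszár and Narayan, 2004], [Chan *et al.*, 2015]. The peer identification part of Theorem 4 is a counterpart of their result for latent clusters. The new element here is strategic: the record being matched is chosen by someone who profits from a match, and she must prefer to measure every last attribute.

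Several tools are borrowed. The impossibility proofs use soft covering [Wyner, 1975], [Han and Verdú, 1993] and the truncated second moment method. Our closed-form rule is a mixture of threshold bets, as in [Schervish, 1989], and is related to the variational scores of Kong and Schoenebeck [2018]. Threshold contracts are known to approach the first best when a principal has many signals of an agent's action [Frick *et al.*, 2023]. Our requester has no direct signal of that kind.

## 3 Settings

There are agents $0,1,\dots,n$, each with a record $X_i$ of $d$ attributes. We describe payments for agent 0; the others are treated symmetrically. She chooses a set $A\subseteq[d]$, pays $|A|$, observes $X_{0,A}$, and submits any complete record $y$. She maximizes expected payment minus cost. She is *honest* if $A=[d]$ and $y=X_0$.

The **price** $B^*$ is the infimum of the $B$ for which some mechanism with payments in $[0,B]$ makes honesty a Bayes-Nash equilibrium. Clearly $B^*\ge d$, and a requester (the center) who could verify records would need only $B=d$. The cap rules out huge prizes on rare events.

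### 3.1 Belief Model

There are $K$ clusters with mixing probabilities $\alpha_k$. Their parameters $L_1,\dots,L_K$ are drawn independently from a prior $G$, which represents the global factors. Each agent independently receives a label $Z_i\sim\alpha$ and a record with positive density $f(\cdot\mid L_{Z_i})$. Attributes are real or discrete. Agents know $G$, $f$ and $\alpha$, but not the parameters or any label. So does the center, except in Section 4 and Theorem 1, where it does not know $G$.

The *peers* of agent 0 are the other agents with label $Z=Z_0$. We write $p$ for the density of one or several records from the same cluster, with its parameter integrated out.

Let $W$ be what the center learns from the other agents when they are honest. In a *finite crowd*, $W=(X_1,\dots,X_n)$. In an *infinite crowd*, the regime of [Goel and Faltings, 2019], we take $W$ to be the list of pairs $(\alpha_k,L_k)$. This is what the population density reveals when the mixture is identifiable.

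All limits are for $d\to\infty$, and $G,f,K,\alpha,n$ may depend on $d$. Logarithms are natural. Consider records $X_0,\dots,X_m$ from one cluster with parameter $L$. Put $W_m=(X_1,\dots,X_m)$ and $W_\infty=L$, and define

$$s_m(A)=\log\frac{p(W_m\mid X_{0,A})}{p(W_m)},\qquad \mu_m(A)=\mathbb E\,s_m(A),\qquad \mu_m=\mu_m([d]).$$

Thus $\mu_m(A)$ is the mutual information between $X_{0,A}$ and $W_m$.

**Definition 1.** *The model is regular if for each $m\in\{1,2,\dots,\infty\}$ there is $\kappa>0$, independent of $d$ and $A$, such that*

- *(R1) $\mu_m/d$ has a finite limit $I_m$, and $I_m\to I:=I_\infty$ as $m\to\infty$;*
- *(R2) $\mu_m-\mu_m(A)\ge\kappa\,(d-|A|)$;*
- *(R3) $\Pr[\,|s_m(A)-\mu_m(A)|>t\,]\le 2\exp(-\kappa\min(t^2/d,\,t))$ for all $t>0$.*

The number $I$ is the CMI per attribute. Condition (R2) says that no attribute is redundant. Regular models include i.i.d. Gaussian attributes whose cluster means and positive variances have any nondegenerate, compactly supported prior. They also include correlated Gaussian models with well-conditioned covariances and a limiting spectrum (Appendix A.7).

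**Definition 2.** *The clusters are balanced with rate $R\in(0,\infty)$ if $(\log K)/d\to R$ and all $\alpha_k\le b/K$ for a constant $b$.*

Throughout, we use the scales $\zeta=d^{0.6}$, $w=d^{0.7}$ and $h=w+2\zeta$.

## 4 Mechanism (Clipped PPTS)

Consider an infinite crowd with *independent attributes*, meaning $G=\bigotimes_j G_j$ and $f(x\mid L)=\prod_j f_j(x_j\mid L_j)$. The center sees the $K\times d$ array $(L_{kj})$. It computes

$$g_j=\frac1K\sum_k f_j(\cdot\mid L_{kj}),\qquad J_j=\frac1K\sum_k \mathrm{KL}\big(f_j(\cdot\mid L_{kj})\,\|\,g_j\big),$$

$$\Lambda(y)=\sum_k\alpha_k\prod_{j=1}^d\frac{f_j(y_j\mid L_{kj})}{g_j(y_j)},\qquad \tau=\sum_jJ_j-\log K-w .$$

With equal weights, the logarithm of the $k$-th product is the total PPTS score that $y$ would receive in cluster $k$. Each $J_j$ is an empirical CMI.

Let $\Lambda'$ be the same function after each column of the array is shuffled independently and uniformly. Write $\Pr'$ and $\mathbb E'$ for probability and expectation over the shuffles. With $a=B/(h+1)$, the reward is

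$$CR(y)=a\left[1+\int_\tau^{\tau+h}\Big(\mathbf 1[\Lambda(y)>e^u]-e^u\,{\Pr}'[\Lambda'(y)>e^u]\Big)\,du\right].\tag{1}$$

The first part of the integral is $\log\Lambda(y)-\tau$, clipped to $[0,h]$. The second is a fee of at most $\mathbb E'\Lambda'(y)=1$. Hence $CR(y)\in[0,B]$.

**Example:** Take two equally likely clusters and two binary attributes. Each attribute equals 1 with probability 0.9 in one cluster and 0.1 in the other. For illustration set $\tau=0$ and $h=1$. Then $\Lambda'(y)$ is 1.64 or 0.36 with equal probability, so the fee is 0.32. An agent who has measured her record assigns probability 0.82 to the value 1.64. Reporting that record earns $a(0.68+0.82\log1.64)\approx1.09a$. Changing one attribute earns about $0.77a$, and reporting without measuring earns about $0.93a$.

## 5 Theoretical Properties

This section treats the infinite crowd. All proofs are in the appendix.

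**Theorem 1.** *Consider an infinite crowd with independent attributes.*

*(i) For every $d$, $K$, $\alpha$ and $G$, and for every record, reporting that record maximizes the expected reward (1) among all joint misreports.*

*(ii) Suppose also that the model is regular and the clusters are balanced with rate $R<I$. Suppose that $\iota_j=\log\big(f_j(X_{0j}\mid L_{Zj})/p(X_{0j})\big)$ satisfies $\mathbb Ee^{c|\iota_j|}\le C$ for constants $c,C>0$. Then for every $\varepsilon>0$ and all large $d$, honesty is an equilibrium of (1) with $B=(1+\varepsilon)d$.*

Given the entries of each column, their arrangement is uniform whatever $G$ is. The agent's record is evidence about this arrangement, and (1) is a proper scoring rule for it. The whole payment range is placed in a narrow window around the honest score, which makes each skipped attribute costly.

The next theorem shows that this threshold is the right one. It allows correlated attributes and arbitrary cluster sizes.

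**Theorem 2.** *Consider an infinite crowd and a regular model, with any $K$ and $\alpha$. For every $\varepsilon>0$,*

$$\Pr\big[\alpha_Z\ge e^{-(I-\varepsilon)d}\big]-o(1)\;\le\;\frac d{B^*}\;\le\;\Pr\big[\alpha_Z\ge e^{-(I+\varepsilon)d}\big]+e^{-\Omega(d)}.$$

*The right-hand inequality also holds for every finite crowd. In particular, for balanced clusters, $B^*=(1+o(1))d$ if $R<I$, and $B^*\ge e^{\Omega(d)}$ if $R>I$.*

A positive CMI is therefore not enough. Summed over the attributes, it must exceed $\log(1/\alpha_Z)$. For instance, with Zipf weights $\alpha_k\propto1/k$ and $K=\lceil e^{Rd}\rceil$, the price per attribute tends to $\max(1,R/I)$.

The impossibility rests on one number: the total variation distance $\delta$ between the law of $(X_0,W)$ and the product of its marginals. An agent who forges a record loses at most $B\delta$ in payment. Prediction reports, interaction and non-truthful equilibria therefore cannot restore effort (Lemma 1). For identical attributes, $\delta$ also determines the price in the expensive phase.

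**Theorem 3.** *Consider an infinite crowd whose attributes are independent and share the same $G_1$ and $f_1$. If $\delta>0$, then $d/\delta\le B^*\le 2d^3/\delta$. If moreover parameters and attributes take finitely many values, $I>0$, the weights are equal, and $K=\lceil e^{Rd}\rceil$ with $R>I$, then*

$$\frac{\log B^*}{d}\to\max_{1\le\beta\le2}\left\{\frac{\beta-1}{\beta}R-\log\sum_x\Big(\sum_LG_1(L)f_1(x\mid L)^\beta\Big)^{1/\beta}\right\}.\tag{2}$$

## 6 Finite Crowds

In a finite crowd an agent may have only a few peers, too few to reveal the cluster parameter. Let $N$ be her number of peers, and define

$$c_0=0,\qquad c_m=\frac{I_1+\dots+I_m}{m}.$$

The sequence $c_m$ is nondecreasing and tends to $I$. It is the shared information per attribute of $m+1$ members of a cluster. For discrete i.i.d. attributes this is their secret key capacity [Csiszár and Narayan, 2004], [Chan *et al.*, 2015].

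Let $\pi^*$ be the largest probability with which the center, given all true records, can name an agent who is a peer of agent 0.

**Theorem 4.** *Suppose that the model is regular and the clusters are balanced with rate $R\notin\{c_1,c_2,\dots\}\cup\{I\}$. For any sequence of crowd sizes $n$,*

$$\frac d{B^*}=\Pr[c_N>R]+o(1)=\pi^*+o(1).$$

The relevant quantity is the average $c_N$, rather than the information $I_N$ that the record shares with all its peers. The reason is that the peers must themselves be found among strangers.

**The witness mechanism.** Let $\ell$ be the least integer with $c_\ell>R$. The center searches for sets of $\ell$ agents whose records look as if they share a cluster with the report. Such a set must beat every way of explaining it by several unrelated clusters. Two witness sets earn the full prize, and a single one earns a clipped logarithmic score. Finally, the center applies to each report whichever manipulation from a fixed menu would serve its sender best. This makes honest reporting exactly optimal.

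## 7 Numerical Illustration

Let each attribute be a standard normal cluster mean plus standard normal noise. Then $I=\frac12\log2\approx0.347$ and $c_m=I-\frac1{2m}\log(1+m/2)$. With equal weights and $n=2K$, the number of peers is asymptotically Poisson with mean 2. Table 1 evaluates Theorems 2 and 4 in this case.

| Rate $R$ | Peers needed | Limit of $B^*/d$ |
|---|---|---|
| 0 to 0.144 | 1 | 1.16 |
| 0.144 to 0.173 | 2 | 1.68 |
| 0.173 to 0.194 | 3 | 3.09 |
| 0.194 to 0.209 | 4 | 7.00 |
| above 0.347 | no number suffices | exponential growth |

Table 1: Price per attribute with hidden clusters

If an oracle supplied the labels, a limit of 1.16 would be attainable at every rate (Lemma 3, with the first peer as the only candidate). The rest of the price is caused by not knowing who the peers are.

## 8 Conclusions

In regular models with many attributes, inferred peers support honest measurement up to a sharp information threshold. For balanced clusters, no mechanism with a subexponential payment cap works beyond it. Below it, with independent attributes and an infinite crowd, a clipped PPTS is asymptotically as cheap as verification.

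The results have limits. They are asymptotic, and they make honesty an equilibrium without excluding others. Agents choose their measurements in advance, and the mechanisms are not claimed to be computationally efficient. For finite crowds, the price under unbalanced weights or an unknown prior remains open.

## Appendix: Proofs

### A.1 Preliminaries

A quantity is *negligible*, written $\mathrm{negl}$, if it is smaller than every inverse power of $d$, uniformly over the agent's strategies. We often use Markov's inequality in this form: a nonnegative variable with mean at most 1 exceeds $e^t$ with probability at most $e^{-t}$.

Call $V$ *concentrated* if it obeys a tail bound of the form (R3), with any fixed constants. Then $\mathbb E(|V-\mathbb EV|-\zeta)_+$ is negligible, and it bounds the error in each of

$$\mathbb E\max(V,\zeta)\le\max(\mathbb EV,2\zeta)+\mathrm{negl},\qquad \mathbb E\min(V,h)\ge\mathbb EV-\mathrm{negl}\quad\text{if }\mathbb EV\le h-\zeta.\tag{3}$$

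**Lemma 1.** *In any equilibrium of any protocol with payments in $[0,B]$, agent 0 measures at most $B\delta$ attributes in expectation. In particular, $d/B^*\le\delta$.*

*Proof.* She can draw a record from $p$ for free and run her equilibrium strategy on it. The payment is a function of the record she uses, of $W$, and of independent randomness. The deviation replaces the joint law of the first two by the product of their marginals. It therefore lowers the expected payment by at most $B\delta$, and it saves her entire cost. ∎

For a given payment rule, let $U$ be the honest expected payment. Let $U_q$ be the supremum of the expected payment over strategies that skip exactly $q\ge1$ attributes.

**Lemma 2.** *Suppose that for constants $c,\varepsilon>0$, uniformly in $q$,*

$$U\ge(1+\varepsilon)d,\qquad U-U_q\ge c\,d^{0.3}\min(q,w)-o(1),\qquad U_q=o(d)\ \text{ for }q>d^{0.8}.$$

*Then $U-U_q\ge q+1$ for all $q\ge1$, once $d$ is large.*

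*Proof.* If $q\le d^{0.8}$, then $\min(q,w)\ge qd^{-0.1}$, so the loss is at least $c\,d^{0.2}q-o(1)$. Otherwise it is at least $(1+\varepsilon-o(1))d$. ∎

### A.2 Proof of Theorem 1

**Part (i).** Let $\mathcal M$ list the multiset of entries in each column. It determines $g_j$, $J_j$, $\tau$ and the fee. Given $\mathcal M$, the array has the law of a uniform shuffle.

Define $\Lambda_A$ like $\Lambda$, with the product restricted to $j\in A$. Given the array, $X_{0,A}$ has density $\Lambda_A(x)\prod_{j\in A}g_j(x_j)$, and $\mathbb E'\Lambda'_A(x)=1$. So, given $\mathcal M$ and $X_{0,A}=x$, the array has density $\Lambda_A(x)$ relative to a uniform shuffle. The conditional expected reward of a report $y$ is therefore

$$a+a\int_\tau^{\tau+h}\mathbb E'\Big[(\Lambda_A'(x)-e^u)\,\mathbf 1[\Lambda'(y)>e^u]\Big]du\;\le\;a+a\int_\tau^{\tau+h}\mathbb E'(\Lambda'_A(x)-e^u)_+\,du .$$

Equality holds when $A=[d]$ and $y=x$. This is true for every $\mathcal M$, which proves (i).

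**Part (ii).** Take $B=(1+2\varepsilon)d$; this suffices because $\varepsilon$ is arbitrary. Put $\varphi(v)=\int_0^h(1-e^{u-v})_+\,du$. Averaging the last display shows that an agent who measures $A$ earns at most

$$a+a\,\mathbb E\,\varphi\big(\log\Lambda_A(X_{0,A})-\tau\big),\tag{4}$$

with equality for an honest agent. The function $\varphi$ is nondecreasing, vanishes for $v\le0$, is at most $h$, and equals $v-1+e^{-v}$ on $[0,h]$. Hence

$$\min(v,h)-1\le\varphi(v)\le\max(v,\zeta)-1+e^{-\zeta}.\tag{5}$$

Moreover, $z\mapsto\varphi(\log z)$ is 1-Lipschitz.

*Step 1: the agent's own cluster.* Let $\sigma_j=\log\big(f_j(X_{0j}\mid L_{Zj})/g_j(X_{0j})\big)$, so that $J_j=\mathbb E[\sigma_j\mid\mathcal M]$. The pairs $(\sigma_j,J_j)$ are independent across $j$ and independent of $Z$.

Given $\mathcal M$, the attribute $X_{0j}$ has density $g_j$. Thus $\mathbb Ee^{\sigma_j-\iota_j}=\mathbb E[p(X_{0j})/g_j(X_{0j})]=1$. Also $\mathbb Ee^{-\sigma_j}=1$. So $\sigma_j$ has uniformly exponential tails, and so does $J_j$ by Jensen's inequality.

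Applying Jensen's inequality to the parameters of the other clusters gives

$$0\le\mathbb E\iota_j-\mathbb EJ_j=\mathbb E\log\frac{g_j(X_{0j})}{p(X_{0j})}\le\mathbb E\log\Big(1+\frac{e^{\iota_j}}K\Big)\to0,$$

uniformly in $j$. By (R1) and (R2), $\sum_j\mathbb EJ_j=Id+o(d)$ and $\mathbb EJ_j\ge\kappa/2$.

Next, $\log(K\alpha_Z)\le\log b$, and $\Pr[\log(K\alpha_Z)<-t]\le e^{-t}$. Bernstein's inequality now shows that

$$V_A=\log\alpha_Z+\sum_{j\in A}\sigma_j-\tau=w+\log(K\alpha_Z)+\sum_{j\in A}\sigma_j-\sum_{j=1}^dJ_j$$

is concentrated. Its mean is $v=w+O(1)$ for $A=[d]$, and at most $v-\kappa q/2$ when $q$ attributes are skipped. Similarly, $\tau\ge(I-R)d/2$ except with negligible probability.

*Step 2: the other clusters.* Write $\Lambda_A(X_{0,A})=e^{V_A+\tau}+\rho$, where $\rho$ collects the terms with $k\ne Z$. Condition on $\mathcal M$, $Z$, $L_Z$ and $X_0$. The entries of any other row are then independent across columns, each uniform on the $K-1$ remaining entries of its column. So $\mathbb E\rho\le(K/(K-1))^d\le2$ for large $d$.

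Replacing the argument of $\varphi$ in (4) by $V_A$ changes its value by at most $\min(h,\rho e^{-\tau})$. This has negligible expectation.

*Step 3: effort.* By (3) and (5),

$$U\ge av-\mathrm{negl},\qquad U_q\le a\max(v-\kappa q/2,\,2\zeta)+\mathrm{negl}.$$

If $q>d^{0.8}$, then $V_A<0$ except with negligible probability, so $U_q\le a+\mathrm{negl}$. Since $a=\Theta(d^{0.3})$ and $av=(1+2\varepsilon-o(1))d$, Lemma 2 applies. Together with (i), this proves (ii). ∎

### A.3 From witnesses to exact incentives

Fix $m\in\{1,2,\dots,\infty\}$ and a family of *candidates*. For finite $m$, a candidate $T$ is a set of $m$ other agents and $W_T$ lists their records. For $m=\infty$, it is a cluster and $W_T$ is its parameter. A candidate is *genuine* if it consists of peers of agent 0, or is her cluster. Let $\Gamma$ be the number of genuine candidates, which is a function of the labels.

Define

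$$s_T(y)=\log\frac{p(W_T\mid y)}{p(W_T)},\qquad \theta=\mu_m-w,$$

using the densities of a genuine candidate. Say that $T$ *passes* if $s_T(y)\ge\theta$ and $(y,W_T)$ survives an optional screening test.

**Lemma 3.** *Suppose that the model is regular and that*

- *(a) under every strategy, the probability that some non-genuine candidate passes is negligible;*
- *(b) for an honest agent, a given genuine candidate fails the screening with negligible probability;*
- *(c) $\mathbb E\Gamma=O(1)$, and $\Pr[\Gamma=1]$ is bounded away from zero.*

*Then $B^*\le(1+o(1))\,d/\Pr[\Gamma\ge1]$. Given true records, the center can name a genuine candidate with probability at least $\Pr[\Gamma\ge1]-o(1)$.*

*Proof.* Let $p_1=\Pr[\Gamma=1]$, $p_2=\Pr[\Gamma\ge2]$ and $B=(1+2\varepsilon)d/(p_1+p_2)$. Pay 0 if no candidate passes, and $B$ if at least two pass. If only $T$ passes, pay $(B/h)\min(s_T(y)-\theta,\,h)$.

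*Honest play.* Condition on the labels. For a genuine $T$, the variable $s_T(X_0)-\theta$ is concentrated with mean $w$. So $T$ passes except with negligible probability. With (a), this proves the claim about naming. By (3),

$$U\ge Bp_2+Bp_1w/h-\mathrm{negl}.$$

*Skipping $q$ attributes.* For a genuine $T$, write $s_T(y)-\theta=V+\Delta$, where

$$V=\log\frac{p(W_T\mid X_{0,A})}{p(W_T)}-\theta,\qquad \Delta=\log\frac{p(W_T\mid y)}{p(W_T\mid X_{0,A})}.$$

By (R2) and (R3), $V$ is concentrated with mean at most $w-\kappa q$. The report depends only on $X_{0,A}$ and private randomness, so $\mathbb Ee^\Delta=1$ however it is chosen.

Since $e^\Delta\ge1+\Delta$ and $\zeta\ge1$,

$$(V+\Delta)_+\le\max(V,\zeta)+e^\Delta-1 .$$

Use this when $\Gamma=1$, the cap $B$ when $\Gamma\ge2$, and (a) for the non-genuine candidates. By (3),

$$U_q\le Bp_2+(Bp_1/h)\max(w-\kappa q,\,2\zeta)+\mathrm{negl}.$$

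If $q>d^{0.8}$, then $V<-\zeta$ and $\Delta\le\zeta$ except with negligible probability. Because $\mathbb E\Gamma=O(1)$, a union bound shows that $U_q$ is negligible. Lemma 2 now gives $U-U_q\ge q+1$ for all $q\ge1$.

*Exact truthfulness.* Let $u(x,y)$ be the expected payment for report $y$ given $X_0=x$. The conditional laws of $W$ given $X_0=x$ have densities in a separable $L^1$ space. We can therefore split the records into countably many measurable cells, within each of which these laws differ by at most $1/(8B)$ in total variation.

In each cell choose a record $y$ for which $u(y,y)$ is within $1/8$ of its supremum over the cell. Then $u(x,y)\ge u(x,x)-1/4$ throughout the cell. Form a menu from the representatives of finitely many cells with total probability at least $1-1/(4B)$.

The final mechanism replaces a report $x$ by the menu item that maximizes $u(x,\cdot)$, and pays as above. The other agents' reports are used unchanged as $W$. An agent who knows her record now does best by reporting it, and she earns at least $U-1/2$ on average. An agent who skips $q$ attributes still earns at most $U_q$. Honesty is therefore an equilibrium. Finally, let $\varepsilon\to0$. ∎

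### A.4 Proof of Theorem 2

**Left-hand inequality.** By passing to subsequences, we may assume that the probability on the left is bounded away from zero.

Apply Lemma 3 with $m=\infty$ and no screening. The candidates are the clusters with $\alpha_k\ge e^{-(I-\varepsilon)d}$, of which there are at most $e^{(I-\varepsilon)d}$. For $k\ne Z$, the parameter $L_k$ is independent of the report, so $\mathbb Ee^{s_k(y)}=1$. Some such cluster passes with probability at most $e^{(I-\varepsilon)d-\theta}=e^{-\Omega(d)}$. This gives (a). Conditions (b) and (c) hold because $\Gamma\in\{0,1\}$ and there is no screening.

**Right-hand inequality.** Let $Q$ be the law under which $X_0$ and $W$ are independent. The true law has density $\sum_k\alpha_ke^{s_k}$ relative to $Q$, where $s_k=\log\big(f(X_0\mid L_k)/p(X_0)\big)$. Under $Q$, given $X_0$, the variables $e^{s_k}$ are independent with mean 1.

Let $t=(I+\varepsilon/2)d$, let $S=\{k:\alpha_k<e^{-(I+\varepsilon)d}\}$, and put

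$$Y=\sum_{k\in S}\alpha_ke^{s_k}\mathbf 1[s_k\le t].$$

Since $\mathbb E_Q[Y\mid X_0]\le1$,

$$\delta\le\mathbb E_Q(1-Y)_+\le1-\mathbb E_QY+\sqrt{\mathbb E_Q\operatorname{Var}(Y\mid X_0)} .$$

By (R1) and (R3), $\mathbb E_QY=\Pr[Z\in S]\,\Pr[s_\infty([d])\le t]\ge\Pr[Z\in S]-e^{-\Omega(d)}$. The expected variance is at most $e^t\sum_{k\in S}\alpha_k^2\le e^{-\varepsilon d/2}$. Lemma 1 gives the inequality.

The records of a finite crowd can be generated from the list of parameters and independent randomness. Their $\delta$ is therefore no larger.

For balanced clusters, $\log(1/\alpha_Z)=Rd+o(d)$ in probability, and $\alpha_Z\le b/K$ always. This gives the last assertion. ∎

### A.5 Proof of Theorem 3

The lower bound is Lemma 1. Let $\delta_r$ be the value of $\delta$ for $r$ attributes. It is nondecreasing in $r$, with $\delta_0=0$ and $\delta_d=\delta$.

For $C\subseteq[d]$, let $H_C(x,W)=\sum_k\alpha_k\prod_{j\in C}f_1(x_j\mid L_{kj})/p(x_j)$. With $W'$ an independent copy of $W$, consider the bet

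$$\mathbf 1[H_C(y,W)>1]-\Pr[H_C(y,W')>1]\in[-1,1].$$

It depends only on the columns in $C$. Given $X_{0,A}=x$, these columns have density $H_{A\cap C}(x,\cdot)$ relative to their prior, because the other attributes are independent of them and of $Z$. As in A.2, the bet is worth at most $\delta_{|A\cap C|}$ in expectation. An honest agent attains $\delta_{|C|}$.

Choose $r$ uniformly from $[d]$ and $C$ uniformly among the sets of size $r$. Pay $B/2$ times one plus the bet. A given skipped attribute lies in $C$ with probability $r/d$, so skipping anything loses at least

$$\frac B{2d}\sum_{r=1}^d\frac rd(\delta_r-\delta_{r-1})\ge\frac{B\delta}{2d^2}.$$

For $B=2d^3/\delta$, this is $d$, the most that skipping can save.

With equal weights, $\delta$ is the expected total variation error of soft covering by $K$ i.i.d. codewords through the channel $f_1$. Yagli and Cuff [2019] prove that, for finite alphabets and $R>I>0$, the quantity $-\frac1d\log\delta$ converges to the right-hand side of (2). ∎

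### A.6 Proof of Theorem 4

For a set $S$ of records, let $t(S)=\log\big(p(X_S)/\prod_{i\in S}p(X_i)\big)$. Suppose $S$ consists of $m+1$ members of one cluster. The chain rule writes $t(S)$ as a sum of variables distributed as $s_1([d]),\dots,s_m([d])$. Hence, for every $\eta>0$,

$$|t(S)-m\,c_m\,d|\le\eta d\quad\text{except with probability }e^{-\Omega(d)}.\tag{6}$$

By passing to subsequences, assume that $n/K\to\lambda\in[0,\infty]$. Given $Z$, the number $N$ is binomial with parameters $n$ and $\alpha_Z$. Also $\alpha_Z\le b/K$ and $\Pr[\alpha_Z<x/K]\le x$.

**The case $R>I$.** Here $\Pr[c_N>R]=0$, and $d/B^*\to0$ by Theorem 2. To bound $\pi^*$, give the center all parameters and the labels of agents $1,\dots,n$. Naming a peer then amounts to guessing $Z$.

Fix $r\in(I,R)$. For any guess $\hat Z$, in the notation of A.4,

$$\Pr[\hat Z=Z]\le\Pr[s_\infty([d])>rd]+\sum_k\alpha_ke^{rd}\,Q[\hat Z=k]\le o(1)+be^{rd}/K\to0 .$$

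From now on, let $R<I$ and $\ell=\min\{m:c_m>R\}$. Then $c_N>R$ exactly when $N\ge\ell$, and $c_m<R$ for $m<\ell$. If $\lambda=0$, then $N=0$ with probability $1-o(1)$, so $\delta$, $\pi^*$ and $\Pr[N\ge\ell]$ all tend to zero. Assume $\lambda>0$.

**Achievability.** If $\lambda<\infty$, put $n'=n$. Otherwise put $n'=\lceil CK\rceil$ for a large constant $C$. The candidates are all sets of $\ell$ agents among $1,\dots,n'$.

Fix $r\in(R,c_\ell)$, and put the report $y$ in the place of $X_0$. A candidate $T$ survives the screening if, for every partition of $\{0\}\cup T$ into blocks $S_0,\dots,S_\nu$ with $\nu\ge1$,

$$\frac{p(y,X_T)}{\prod_{i=0}^\nu p(X_{S_i})}\ge e^{\nu rd}.\tag{7}$$

We check the conditions of Lemma 3.

*(a)* Condition on labels for which $T$ is not genuine. The true clusters partition $\{0\}\cup T$ into $\nu+1\ge2$ blocks. Condition also on $y$ and on the other records in agent 0's block. The remaining blocks are still independent, with densities $p(X_{S_i})$. For this partition, the ratio in (7) therefore has conditional mean 1, under any strategy. So $T$ passes with probability at most $e^{-\nu rd}$.

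The labels produce a given partition with probability at most $(b/K)^{\ell-\nu}$, and there are $O(K^\ell)$ candidates. The total probability is

$$O\Big(\sum_{\nu=1}^\ell(Ke^{-rd})^\nu\Big)=e^{-\Omega(d)}.$$

*(b)* For an honest agent and a genuine $T$, the logarithm of the ratio in (7) is $t(\{0\}\cup T)-\sum_it(S_i)$. We have $\sum_i(|S_i|-1)=\ell-\nu$, and $c_m$ is nondecreasing. By (6), for any $\eta>0$ this logarithm is at least $(\nu c_\ell-\eta)d$, except with probability $e^{-\Omega(d)}$. For small $\eta$ this exceeds $\nu rd$.

*(c)* Let $N'$ count the peers among agents $1,\dots,n'$. Then $\Gamma=\binom{N'}\ell$ and $\mathbb E\Gamma\le(n'b/K)^\ell=O(1)$. With probability at least $1/2$ we have $\alpha_Z\in[1/(2K),b/K]$. Hence $\Pr[\Gamma=1]=\Pr[N'=\ell]$ is bounded away from zero.

Lemma 3 shows that $d/B^*$ and $\pi^*$ are at least $\Pr[N'\ge\ell]-o(1)$. If $\lambda=\infty$, this probability can be made arbitrarily close to 1 by increasing $C$, and the proof is complete.

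**Converse for $0<\lambda<\infty$.** We show that $\delta$ and $\pi^*$ are at most $\Pr[N\ge\ell]+o(1)$. Lemma 1 then finishes the proof.

Let the *pool* $\Pi$ consist of the peers of agent 0 and of all agents $i\ge1$ who are alone in their cluster. The number of these lone agents has mean at least $n(1-b/K)^n=\Omega(K)$. Changing one label changes it by at most 2, so its variance is $O(K)$ by the Efron–Stein inequality. Thus $M=|\Pi|=\Omega(K)$ with probability $1-o(1)$.

Condition on $N=m<\ell$, on $\Pi$ with $M=\Omega(K)$, and on the partition of the agents outside $\Pi\cup\{0\}$ into clusters. This information is independent of $X_0$, and revealing it can only increase $\delta$ and $\pi^*$. The outside records are independent of $(X_0,X_\Pi)$. By symmetry, the peers form a uniform $m$-subset $T$ of $\Pi$. The case $m=0$ is trivial, so let $m\ge1$.

Let $P$ be the conditional law of $(X_0,X_\Pi)$. Let $Q$ now be the law under which these records are i.i.d. with density $p$. Write $t_S=t(\{0\}\cup S)$. Then $dP/dQ$ is the average of $e^{t_T}$ over the $m$-subsets $T$ of $\Pi$.

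Fix $r\in(c_m,R)$. Call $T$ *good* if $t_S\le|S|\,rd$ for every $S\subseteq T$. By (6), the true set of peers is good with probability $1-o(1)$. Put $Y_T=e^{t_T}\mathbf 1[T\text{ good}]$, and let $Y$ be the average of the $Y_T$. Then $Y\le dP/dQ$ and $\mathbb E_QY=1-o(1)$.

Suppose $T\cap T'=S$. Keep only the constraint on $t_S$, and integrate out the records in $T\setminus S$ and $T'\setminus S$. This gives

$$\mathbb E_Q[Y_TY_{T'}]\le\mathbb E_Q\big[e^{2t_S}\mathbf 1[t_S\le|S|\,rd]\big]\le e^{|S|rd}.\tag{8}$$

Two uniform $m$-subsets share $s$ elements with probability $O(M^{-s})$. Hence $\mathbb E_QY^2\le1+O(e^{rd}/M)=1+o(1)$, and so $Y\to1$ in $L^2(Q)$. It follows that

$$\mathrm{TV}(P,Q)\le\mathbb E_Q(1-Y)_+=o(1).$$

Under $P$, the record $X_0$ has density $p$, and the law of $X_\Pi$ is within $o(1)$ of its law under $Q$. The conditional value of $\delta$ is therefore $o(1)$.

Finally, let $Y^{(i)}=\binom Mm^{-1}\sum_{T\ni i}Y_T$. Any rule names a true peer with conditional probability at most $o(1)+\mathbb E_Q\max_iY^{(i)}$. By (8),

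$$\Big(\mathbb E_Q\max_iY^{(i)}\Big)^2\le\sum_i\mathbb E_Q\big(Y^{(i)}\big)^2=\binom Mm^{-2}\sum_{T,T'}|T\cap T'|\,\mathbb E_Q[Y_TY_{T'}]=O(e^{rd}/M)=o(1).$$

Averaging over the conditioning proves both bounds. ∎

### A.7 Regularity of the examples

**Independent, identical attributes.** Suppose that $I>0$ and that the single-attribute variable $\iota$ satisfies $\mathbb Ee^{c|\iota|}<\infty$ for some $c>0$. This covers the Gaussian example with a compactly supported prior, where $|\iota|\le C(1+X^2)$.

Each $s_m(A)$ is a sum of $|A|$ i.i.d. terms $s$ with $\mathbb Ee^{-s}\le1$ and $\mathbb Ee^{s-\iota}\le1$. Bernstein's inequality gives (R3). Two records from one cluster are independent only if $f_1(\cdot\mid L)$ is almost surely constant. So $I_m\ge I_1>0$, which gives (R2). Infinitely many peers determine $f_1(\cdot\mid L)$, and (R1) follows from martingale convergence of mutual information.

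**Correlated Gaussian attributes.** Let $L$ be Gaussian with covariance $\Sigma$, and let a record be $L$ plus Gaussian noise with covariance $\Sigma'$. Suppose that all their eigenvalues lie in a fixed compact subset of $(0,\infty)$, and that the spectrum of $\Sigma'^{-1}\Sigma$ has a limiting distribution.

Then $\mu_m$ is the sum of $\frac12\log\frac{1+x}{1+x/(1+mx)}$ over the eigenvalues $x$ of $\Sigma'^{-1}\Sigma$, which gives (R1). Up to a constant, $s_m(A)$ is a quadratic form of bounded operator norm in $O(d)$ standard Gaussian variables. The Hanson–Wright inequality gives (R3).

Let $\Omega$ and $\Omega'$ be the precision matrices of $X_0$ before and after observing $W_m$. The eigenvalue bounds give $\Omega'\succeq(1+c)\Omega$ for a constant $c>0$. With $D=[d]\setminus A$,

$$\mu_m-\mu_m(A)=\tfrac12\log\frac{\det\Omega'_{DD}}{\det\Omega_{DD}}\ge\tfrac12|D|\log(1+c),$$

which is (R2). ∎
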